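# A short proof of the Bernstein-von Mises criterion in the Gaussian white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leahu determined the diagonal Gaussian priors and the parameters for which the Bernstein-von Mises (BvM) statement holds in total variation in the Gaussian white noise model. We give a short, self-contained proof of this theorem in full generality. We draw one sample from each of the two distributions to be compared and interchange the samples. Conditionally on their sum, the interchange is a mere shift of a Gaussian vector. The validity of the BvM statement and the prior mass of the set where it holds are then decided by the same elementary lemma. The argument also yields the exact order of the BvM error.

**AMS 2000 subject classifications:** Primary 62G20; secondary 62F15, 60G30.

**Keywords and phrases:** Nonparametric Bernstein-von Mises Theorem, total variation, symmetrization.

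**Contents:** Introduction. Notations and conventions. 1. Preliminary results on Gaussian sequences. 2. The Gaussian white noise model. 3. Proofs of the results. References.

## Introduction

In a regular model with finitely many parameters, a Bayesian and a frequentist eventually agree about the error of estimation. Let $\vartheta$ be distributed according to the prior $\pi$, let $\hat\vartheta$ be the posterior mean given the data $X$, and put $\Delta:=\hat\vartheta-\vartheta$. One form of the Bernstein-von Mises (BvM) Theorem says that the posterior law of $\Delta$ merges with its sampling law under the true parameter $\theta$:

$$\|\mathfrak L_n(\Delta|X)-\mathfrak L_n(\Delta|\theta)\|_V\to0. \tag{1}$$

With infinitely many parameters this can fail even for conjugate Gaussian models, as Cox [4] and Freedman [7] showed. Johnstone [9] examined such models when the dimension is finite but grows with $n$. For the white noise model with independent $\mathcal N(0;\tau_k^2)$ priors on the coordinates, Leahu [13, Lemma 2 and Theorem 2] settled the question. Statement (1) holds exactly when $(1/\tau_k^2)$ and $(\theta_k/\tau_k^2)$ are square-summable, and it holds $\pi$-a.s. exactly when $(1/\tau_k)$ is. These severe restrictions are one motivation for the weak BvM theorems of Castillo and Nickl [3].

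The proof in [13], the only one we know in print, has three parts. Necessity is obtained by realizing the measures on a weighted Hilbert space and applying the Cameron-Martin Theorem, the Feldman-Hájek Theorem [6, 8] and a further theorem that separates means from covariances. Sufficiency comes from estimating infinite products of Hellinger affinities. The almost sure statement uses Kolmogorov's three-series theorem.

Our proof uses none of these results, nor Kakutani's theorem [11]. It rests on three observations:

- The distance between $P$ and $Q$ agrees, up to a factor 2, with the distance between $P\otimes Q$ and $Q\otimes P$.
- For Gaussian products, conditioning on the sum of the two samples turns the latter pair into white noise shifted by $h$ and by $-h$, where $h$ is a sequence of independent Gaussian variables. Means and variances, and both directions of the criterion, are thus treated at once.
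- Such a sequence lies in $\ell^2$ with probability one or zero according as $\mathbb E\|h\|^2$ is finite or infinite. Applied to $(\vartheta_k/\tau_k^2)$, the same fact gives the almost sure statement.

Several ingredients have precedents. The third observation is classical, as is its proof by a Laplace transform. The sum and difference of independent Gaussian variables are familiar from Kac's characterization of the normal law [10]. A different symmetrization, credited to Steinke, is used by Kontorovich [12] for Bernoulli products. Two-sided total variation bounds for finite-dimensional Gaussian measures are due to Devroye, Mehrabian and Reddad [5] and to Arbas, Ashtiani and Liaw [1]. Avital, Kontorovich, Vershynin and Zou [2] compare the distance between arbitrary finite products with the expected norm of a random vector, by linearizing the likelihood ratios. Our Lemma 2 is a statement of this kind. What we contribute is its proof by interchanging the samples, which we have not seen elsewhere, and the resulting proof of Leahu's theorem.

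Section 1 states two lemmas. Section 2 describes the model, states the theorem and adds a rate of convergence. All proofs are in Section 3.

## Notations and conventions

The space $\mathbb R^\infty$ of real sequences carries its product $\sigma$-field. We write $\|x\|\in[0,\infty]$ for the $\ell^2$-norm, $\mathcal N(b;u)$ for the Gaussian law with mean $b$ and (co)variance $u$, and $\gamma:=\bigotimes_k\mathcal N(0;1)$. With $\Phi$ the standard normal distribution function, let

$$\Psi(r):=\Phi(r)-\Phi(-r),\qquad 0\le r\le\infty .$$

This function is continuous, increasing and concave, with $\Psi(r)\le r$ and $\Psi(\infty)=1$.

The total variation distance is $\|P-Q\|_V:=\sup_A|P(A)-Q(A)|$. It is unchanged by bimeasurable bijections. For densities $p,q$ it equals $\frac12\int|p-q|$, and the supremum is attained at $\{p>q\}$. On $\mathbb R^\infty$ it is the limit, as $N\to\infty$, of the distances between the laws of the first $N$ coordinates, because every measurable set can be approximated in $(P+Q)$-measure by cylinder sets.

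The results of [13] are phrased with the Hellinger distance. Since $\|P-Q\|_H^2\le\|P-Q\|_V\le\sqrt2\,\|P-Q\|_H$, convergence means the same thing for both distances.

## 1. Preliminary results on Gaussian sequences

The first lemma says that the norm of a Gaussian sequence is seldom much smaller than its root mean square. Constants count as Gaussian variables here.

**Lemma 1.** *Let $h=(h_k)$ have independent Gaussian coordinates, and let $R^2:=\mathbb E\|h\|^2\in(0,\infty]$. Then*

$$\forall t>0:\quad \mathbb P\{\|h\|\le t\}\le 2t/R .$$

*Moreover, $\mathbb P\{h\in\ell^2\}$ equals $1$ if $R<\infty$ and $0$ if $R=\infty$.*

The second lemma expresses the distance between two Gaussian products through such a sequence. For $P=\bigotimes_k\mathcal N(b_k;u_k)$ and $Q=\bigotimes_k\mathcal N(c_k;v_k)$, with $u_k,v_k>0$, define $R(P,Q)\in[0,\infty]$ by

$$R^2(P,Q):=\sum_{k\ge1}\frac{(u_k-v_k)^2+(u_k+v_k)(b_k-c_k)^2}{4u_kv_k}. \tag{2}$$

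**Lemma 2.** *There is a sequence $h$ of independent Gaussian variables such that $\mathbb E\|h\|^2=R^2(P,Q)$ and*

$$\tfrac12\,\mathbb E\,\Psi(\|h\|)\le\|P-Q\|_V\le\mathbb E\,\Psi(\|h\|). \tag{3}$$

*In particular, $\|P-Q\|_V\le R(P,Q)$, and $\|P-Q\|_V\ge1/2$ if $R(P,Q)=\infty$.*

The series (2) is half the symmetrized Kullback-Leibler divergence, the quantity on which Hájek [8] based his dichotomy. We shall not need this identification.

## 2. The Gaussian white noise model

We observe

$$X=\theta+\sigma_n\varepsilon,$$

where $\theta\in\mathbb R^\infty$, the noise $\varepsilon$ has law $\gamma$, and $0<\sigma_n\downarrow0$. The prior is $\pi=\bigotimes_k\mathcal N(0;\tau_k^2)$, with arbitrary $\tau_k>0$. Suppressing the dependence on $n$, put

$$a_k:=\frac{\sigma_n^2}{\tau_k^2},\qquad m_k:=\frac{\sigma_n\theta_k}{\tau_k^2},\qquad w_k:=\frac1{1+a_k}.$$

The posterior is given by the usual conjugate formula $\bigotimes_k\mathcal N(w_kX_k;\sigma_n^2w_k)$. Thus $\hat\vartheta_k=w_kX_k$, and under the true parameter $\Delta_k=\sigma_nw_k(\varepsilon_k-m_k)$. After rescaling, the two laws in (1) become

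$$
\begin{aligned}
P_n&:=\mathfrak L_n(\sigma_n^{-1}\Delta|X)=\bigotimes_{k\ge1}\mathcal N(0;w_k),\\
Q_n&:=\mathfrak L_n(\sigma_n^{-1}\Delta|\theta)=\bigotimes_{k\ge1}\mathcal N(-w_km_k;w_k^2).
\end{aligned} \tag{4}
$$

**Definition.** The BvM statement *holds at $\theta$* if (1) is true, that is, if $\|P_n-Q_n\|_V\to0$.

### 2.1. The BvM statement

Let $\Theta:=\{\theta\in\mathbb R^\infty:(\theta_k/\tau_k^2)\in\ell^2\}$. The following theorem comprises Lemma 2 and Theorem 2 of [13].

**Theorem 1** (Leahu). *For every $\theta\in\mathbb R^\infty$, these three conditions are equivalent:*

(i) *$(1/\tau_k^2)\in\ell^2$ and $\theta\in\Theta$.*

(ii) *$\|P_n-\gamma\|_V\to0$ and $\|Q_n-\gamma\|_V\to0$.*

(iii) *The BvM statement holds at $\theta$.*

*Furthermore, the priors fall into three classes:*

(a) *If $(1/\tau_k)\in\ell^2$, the BvM statement holds exactly on $\Theta$, and $\pi(\Theta)=1$.*

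(b) *If $(1/\tau_k^2)\in\ell^2$ and $(1/\tau_k)\notin\ell^2$, it holds exactly on $\Theta$, and $\pi(\Theta)=0$.*

(c) *If $(1/\tau_k^2)\notin\ell^2$, it holds at no $\theta$.*

### 2.2. The rate of convergence

The two sides of (3) differ only by a factor 2, so they also determine the size of the error. Define $r_n\in(0,\infty]$ by

$$r_n^2:=\|a\|^2+\|m\|^2=\sigma_n^4\sum_{k\ge1}\frac1{\tau_k^4}+\sigma_n^2\sum_{k\ge1}\frac{\theta_k^2}{\tau_k^4}. \tag{5}$$

**Corollary 1.** *For all $n$, $\theta$ and $(\tau_k)$,*

$$\tfrac1{72}\min\{1,r_n\}\le\|\mathfrak L_n(\Delta|X)-\mathfrak L_n(\Delta|\theta)\|_V\le r_n .$$

Under condition (i), the error is therefore of exact order $\sigma_n$ if $\theta\ne0$, and $\sigma_n^2$ if $\theta=0$. If the prior and the parameter vary with $n$, then (1) holds if and only if $r_n\to0$. With other constants, the corollary can also be deduced from [1, Theorem 1.8].

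### 2.3. Conclusions and remarks

Any proof of Theorem 1 needs something like Lemma 1, since the assertions about $\pi(\Theta)$ are instances of it. Interchanging the samples lets that lemma do the rest of the work as well. The only additional computations with Gaussian laws are a bivariate regression and the probability of a half-space.

One could also shorten the argument of [13] by applying Kakutani's product formula [11] directly to (4). That route keeps the affinity computation and its passage to infinite products, and it still needs a separate argument for $\pi(\Theta)$. Through $\|P-Q\|_H^2\le\|P-Q\|_V$, it gives a lower bound of order $r_n^2$ for small $r_n$, whereas the true order is $r_n$.

The results of [13] on weak convergence, on functionals and on credible balls are separate from Theorem 1 and are not treated here.

## 3. Proofs of the results

*Proof of Lemma 1.* If $g$ has law $\mathcal N(\mu;s^2)$, completing the square and using $e^x\ge1+x$ gives

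$$\mathbb E\,e^{-g^2/2}=\Big[(1+s^2)\,e^{\mu^2/(1+s^2)}\Big]^{-1/2}\le(1+\mathbb E g^2)^{-1/2}.$$

Apply this to $g=h_k/t$. By Markov's inequality, independence and the bound $\prod(1+x_k)\ge1+\sum x_k$ for $x_k\ge0$,

$$e^{-1/2}\,\mathbb P\{\|h\|\le t\}\le\prod_{k\le N}\mathbb E\,e^{-h_k^2/(2t^2)}\le\Big(1+t^{-2}\sum_{k\le N}\mathbb Eh_k^2\Big)^{-1/2}.$$

Letting $N\to\infty$ proves the inequality, as $\sqrt e<2$. If $R=\infty$, it shows that $\|h\|=\infty$ a.s. If $R<\infty$, then $\|h\|^2$ is integrable, hence finite a.s. $\square$

*Proof of Lemma 2.* Let $Y$ and $Z$ be independent, with laws $P$ and $Q$, and put $S:=Y+Z$ and $D:=Y-Z$. The Gaussian pairs $(S_k,D_k)$ are independent of one another. Both $S_k$ and $D_k$ have variance $u_k+v_k$, and their covariance is $u_k-v_k$. Regressing $D_k$ on $S_k$ therefore gives $D_k=s_k(h_k+\xi_k)$, where $\xi$ has law $\gamma$ and is independent of $S$, and

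$$s_k:=\sqrt{\frac{4u_kv_k}{u_k+v_k}},\qquad h_k:=\frac1{s_k}\Big[b_k-c_k+\frac{u_k-v_k}{u_k+v_k}\,(S_k-\mathbb ES_k)\Big].$$

The $h_k$ are independent Gaussian variables, and $\mathbb Eh_k^2$ is the $k$-th term of (2).

Now restrict all sequences and measures to their first $N$ coordinates. The linear bijection $(y,z)\mapsto\big(y+z,\,((y_k-z_k)/s_k)_k\big)$ sends

$$(Y,Z)\mapsto(S,\,h+\xi),\qquad (Z,Y)\mapsto(S,\,-h-\xi).$$

Given the common first component $S$, the vector $h$ is fixed and the second components have laws $\mathcal N(h;I)$ and $\mathcal N(-h;I)$. The density of the former exceeds that of the latter exactly on $\{x:\langle h,x\rangle>0\}$. Their distance is thus $\Phi(\|h\|)-\Phi(-\|h\|)$. Integrating over $S$, we obtain

$$\|P\otimes Q-Q\otimes P\|_V=\mathbb E\,\Psi(\|h\|). \tag{6}$$

The left side is at least $\|P-Q\|_V$, by projection on the first factor. It is at most $2\|P-Q\|_V$, by the triangle inequality through $Q\otimes Q$. This proves (3) for $N$ coordinates. Letting $N\to\infty$, with monotone convergence for the expectations, proves (3) itself.

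Finally, $\mathbb E\,\Psi(\|h\|)\le\mathbb E\|h\|\le R(P,Q)$. If $R(P,Q)=\infty$, then $\Psi(\|h\|)=1$ a.s., by Lemma 1. $\square$

*Proof of Theorem 1.* Substituting (4) in (2) and using $(1-w_k)^2/w_k=a_k^2/(1+a_k)$, we find

$$4R^2(P_n,\gamma)=\sum_{k\ge1}\frac{a_k^2}{1+a_k},\qquad 4R^2(P_n,Q_n)=\sum_{k\ge1}\Big[\frac{a_k^2}{1+a_k}+(1+w_k)m_k^2\Big], \tag{7}$$

where

$$\tfrac12\min\{1,a_k^2\}\le\frac{a_k^2}{1+a_k}\le a_k^2,\qquad 1\le1+w_k\le2. \tag{8}$$

Suppose that (i) holds. Both series in (7) are at most $2r_n^2$, which tends to $0$ by (5). By Lemma 2, $\|P_n-\gamma\|_V\to0$ and $\|P_n-Q_n\|_V\to0$, and the triangle inequality gives (ii). It also shows that (ii) implies (iii).

Suppose that (i) fails. Then, for every $n$, either $a\notin\ell^2$ or $m\notin\ell^2$. In the first case $\sum_k\min\{1,a_k^2\}$ diverges too. In both cases (7) and (8) give $R(P_n,Q_n)=\infty$. By Lemma 2, $\|P_n-Q_n\|_V\ge1/2$ for every $n$, so (iii) fails.

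This proves the equivalence. Since $(1/\tau_k)\in\ell^2$ implies $(1/\tau_k^2)\in\ell^2$, only the value of $\pi(\Theta)$ remains to be found in (a)–(c). Under $\pi$, the variables $\vartheta_k/\tau_k^2$ are independent and Gaussian, with second moments $1/\tau_k^2$. By Lemma 1, $\pi(\Theta)=1$ if $(1/\tau_k)\in\ell^2$, and $\pi(\Theta)=0$ otherwise. $\square$

*Proof of Corollary 1.* Write $R:=R(P_n,Q_n)$ and $\rho:=\min\{1,r_n\}$. By (7), (8) and the subadditivity of $x\mapsto\min\{1,x\}$, we have $\rho^2/8\le R^2\le r_n^2/2$. The upper bound now follows from Lemma 2.

For the lower bound, take $h$ from Lemma 2 and put $t:=\rho/12$. Since $R\ge\rho/3$, Lemma 1 gives $\mathbb P\{\|h\|>t\}\ge1/2$. By concavity, $\Psi(t)\ge t\,\Psi(1)\ge2t/3$. Hence (3) yields $\|P_n-Q_n\|_V\ge\Psi(t)/4\ge\rho/72$. $\square$
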